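# Minimax Wasserstein Policy Learning in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In offline policy learning with distribution-valued outcomes, a treatment rule is scored by a utility of the Wasserstein barycenter of the outcomes it induces. Consider $N$ observations, $d$ actions, overlap $\underline f$, and a policy class of Natarajan dimension $V$. For outcomes on the line with Lipschitz quantile curves, Huang, Leung, Wu and Zhang (2026) prove regret $\mathcal O(\underline f^{-1}\sqrt{V\log(Nd)/N})$. They leave open both weaker regularity and multivariate outcomes. On the line, we show that the worst-case minimax regret is $\Theta(\sqrt{V\log d/(\underline fN)})$, with no quantile regularity and for a larger class of utilities. In every higher dimension, for outcomes with $L^q$ densities and $\mathcal W_p$-Lipschitz utilities, it is
$$\widetilde\Theta\Big(\big(V/(\underline fN)\big)^{(1-1/q)/(2p)}\Big).$$
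Multivariate outcomes therefore carry a polynomial price, whose exponent does not depend on the dimension. Both upper bounds are attained by doubly robust learners.

**Keywords:** Causal inference, policy learning, Wasserstein barycenter, minimax regret

## 1 Introduction

Offline policy learning uses logged data to choose a rule that assigns treatments from covariates. For scalar outcomes, the regret of such a rule is governed by the sample size, the overlap of the logging policy, and the complexity of the policy class (Kitagawa and Tetenov, 2018; Athey and Wager, 2021).

Huang et al. (2026) extended this theory to outcomes that are probability measures on the line. Their welfare criterion is a $\mathcal W_2$-Lipschitz utility of the barycenter induced by a policy. For Lipschitz quantile curves, they prove an upper bound of order $\underline f^{-1}\sqrt{V\log(Nd)/N}$ and a lower bound of order $\sqrt{V/(\underline fN)}$. In that setting, distributional outcomes cost nothing in the exponent of $N$.

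Many distributional outcomes are multivariate. A wearable device, for example, records the joint distribution of a patient's glucose level and heart rate, and a dosing rule may be judged by how often both are abnormal together. Three obstacles then appear.

- **No linear representation.** The barycenter is no longer an average of quantile curves. It minimizes a nonsmooth objective over an infinite-dimensional set.
- **Instability.** A small change in the population can move part of the barycenter a long way.
- **Signed weights.** The doubly robust (DR) correction subtracts one convex objective from another, which destroys the convexity needed to control a minimizer.

We overcome these obstacles and obtain the following rates. Here $k$ is the dimension of the space on which the outcomes live, and $n_{\rm eff}=\underline fN$.

| Outcomes | Utility | Upper bound | Lower bound |
|---|---|---|---|
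| $k=1$, Lipschitz quantiles (Huang et al.) | $\mathcal W_2$-Lipschitz | $\sqrt{V\log(Nd)/(\underline f\,n_{\rm eff})}$ | $\sqrt{V/n_{\rm eff}}$ |
| $k=1$, bounded support | $\mathcal W_p$-Lipschitz, $p\le\infty$ | $\sqrt{V\log d/n_{\rm eff}}$ | same, for a worst-case class |
| $k\ge2$, bounded support, $L^q$ densities | $\mathcal W_p$-Lipschitz, $p<\infty$ | $\widetilde{\mathcal O}\big((V/n_{\rm eff})^{(1-1/q)/(2p)}\big)$ | same up to logarithms, for every class |

**Organization.** Section 3 sets up the model and the curvature estimates that replace the quantile representation. Section 4 gives the learners and their regret bounds, and Section 5 gives the lower bounds. Complete proofs are in the appendices.

**Contributions.**

- On the line, we sharpen the inverse probability weighting (IPW) and DR theorems of Huang et al. We remove the factors $\sqrt{\log N}$ and $\underline f^{-1/2}$, the grid error, and the regularity assumption (Theorem 7).
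- In every dimension, we construct a learner with a finite-sample regret bound. It needs no smoothness of transport maps and no lower bound on densities. Only a fixed fraction of the outcomes must satisfy any regularity condition (Theorem 8).
- We show that double robustness survives in higher dimensions. The nuisance bias is a product of the two estimation errors.
- We prove lower bounds that match up to a universal constant in the worst case on the line, and match every exponent in higher dimensions (Theorem 9).

## 2 Related Works

**Policy learning in causal inference.** Zhou et al. (2023) treat several actions by chaining in Hamming distance. Zhan et al. (2024) and Jin et al. (2025) give bounds in terms of the Natarajan dimension, and Ai et al. (2026) study nonlinear welfare. The closest work is Huang et al. (2026), whose model we adopt. On the line we also keep their estimators, up to clipping and monotonization, and change only the analysis.

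**Causal inference with non-scalar outcomes.** Lin et al. (2023) introduced DR estimation of mean quantile curves. Bhattacharjee et al. (2025) consider more general random objects. These papers estimate treatment effects and do not study regret over a policy class.

**Stability of barycenters.** Le Gouic et al. (2023) obtain parametric rates when the transport maps from the unknown barycenter are bi-Lipschitz with nearby constants. Li et al. (2026) exploit smooth densities. Carlier et al. (2024) prove that the barycenter objective grows at least like $\mathcal W_2^6$, assuming two-sided density bounds and geometric conditions on the supports. They deduce a $\mathcal W_2$ rate of $N^{-1/30}$ for a single population. Ford (2026) studies related coercivity estimates for transport plans.

We take two ideas from Carlier et al.: measuring curvature along mixtures, and requiring regularity of only a fraction of the outcomes. Our hard instance also builds on their example of nearly perpendicular two-point measures. We prove the transport estimates we need as tools; our claims of novelty concern the regret theorems.

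**Stochastic optimization.** Dvinskikh (2020) uses dual potentials as stochastic gradients for discrete barycenters. Our multivariate learner combines this idea with follow-the-approximate-leader (Hazan et al., 2007), linearly increasing weights (Lacoste-Julien et al., 2012), randomized smoothing (Duchi et al., 2012), and orthogonal scores (Foster and Syrgkanis, 2023). The martingale step follows Kakade and Tewari (2008). Covering a class with a pilot sample is also a known device; see Hopkins et al. (2022).

## 3 Policy Learning with Multivariate Distributional Outcome

### 3.1 Notations and Assumptions

Let $\Omega$ be the closed unit ball of $\mathbb R^k$; other radii follow by scaling. The action set $\mathcal A$ has $d\ge2$ elements. The data are $N$ independent copies of $(X,A,\mathcal Y)$, with propensity $f_0(a|x)$ and potential outcomes $\mathcal Y[a]\in\mathcal P(\Omega)$.

We write $\langle\psi,\mu\rangle=\int\psi\,d\mu$, and $C,c>0$ denote universal constants. The policy class $\Pi$ is pointwise measurable, and all optimizers are selected measurably.

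**Assumption 1 (Identification).** We have $\mathcal Y=\mathcal Y[A]$, each $\mathcal Y[a]$ is independent of $A$ given $X$, and $f_0\ge\underline f>0$.

**Assumption 2 (Lipschitz utility).** For some $p\in[1,\infty]$, $|U(\mu)-U(\nu)|\le L_U\mathcal W_p(\mu,\nu)$ on $\mathcal P(\Omega)$.

Assumption 2 weakens as $p$ grows. On the line, $p=\infty$ covers individual quantiles, which are not $\mathcal W_2$-Lipschitz on $\mathcal P(\Omega)$.

The next condition is needed only in higher dimensions. Let $\mathcal C$ be the set of convex 1-Lipschitz functions on $\mathbb R^k$. With $e_j$ the coordinate vectors, put
$$\partial^2_{j,h}\phi(x)=\phi(x+he_j)+\phi(x-he_j)-2\phi(x),\qquad
\omega_\rho(h)=\sup_{\phi\in\mathcal C}\max_{j\le k}\int\partial^2_{j,h}\phi\,d\rho .$$
The modulus $\omega_\rho$ measures how much mass $\rho$ can place near the kinks of a convex function. It is always at most $2h$.

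**Assumption 3 (Spread).** There are $\gamma,\beta\in(0,1]$ and $B\ge1$ such that, for all $\pi\in\Pi$ and $h\in(0,1]$,
$$\mathbb P\big\{\omega_{\mathcal Y[\pi(X)]}(h)\le Bh^{1+\gamma}\big\}\ge\beta .$$

**Proposition 4 (Integrable densities).** If $\rho\in\mathcal P(\Omega)$ has a density in $L^q$, where $1<q\le\infty$, then $\omega_\rho(h)\le12\|\rho\|_q\,h^{1+\gamma}$ with $\gamma=1-1/q$.

Thus Assumption 3 holds if, under each policy, a fraction $\beta$ of the outcomes have densities bounded in $L^q$. The remaining outcomes may be arbitrary.

### 3.2 The Wasserstein Barycenter Objective

Write $F_\rho(\mu)=\frac12\mathcal W_2^2(\mu,\rho)$. Following Huang et al., define
$$\mu(\pi)=\arg\min_{\mu\in\mathcal P(\Omega)}\mathbb EF_{\mathcal Y[\pi(X)]}(\mu),\qquad
\mathcal R(\pi)=U(\mu(\pi^\star))-U(\mu(\pi)),$$
where $\pi^\star$ maximizes $U(\mu(\pi))$ over $\Pi$. For $k=1$, the barycenter is unique and has quantile curve $Q_\pi(t)=\mathbb E\,\mathcal Y[\pi(X)]^{-1}(t)$ (Huang et al., 2026, Section 3.2). For general $k$, it is unique under Assumption 3, as shown in Appendix C.

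For a continuous function $\psi$ on $\Omega$, let
$$\phi_\psi(x)=\max_{y\in\Omega}\{x\cdot y-|y|^2/2+\psi(y)\}.$$
This function belongs to $\mathcal C$. For $\rho$ supported in $2\Omega$, Kantorovich duality (Santambrogio, 2015, Chapter 1) states that
$$F_\rho(\mu)=\max_\psi\Big\{\langle\psi,\mu\rangle+\int\big(|x|^2/2-\phi_\psi(x)\big)\,d\rho(x)\Big\}.\tag{1}$$
The maximum is attained in the compact set $\Psi$ of 3-Lipschitz functions vanishing at the origin. Hence $F_\rho$ is convex along mixtures and 3-Lipschitz in $\mathcal W_1$. Fix a measurable maximizer $\psi_{\mu,\rho}\in\Psi$, and define the Bregman divergence
$$D_\rho(\nu,\mu)=F_\rho(\nu)-F_\rho(\mu)-\langle\psi_{\mu,\rho},\nu-\mu\rangle\in[0,\,6\mathcal W_1(\mu,\nu)].$$

**Proposition 5 (Curvature).** For all $\mu,\nu\in\mathcal P(\Omega)$ and $s>0$,
$$D_\rho(\nu,\mu)\ge s\,\mathcal W_1(\mu,\nu)-k\,\omega_\rho(\sqrt k\,s).$$

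Let $\xi\in\mathbb R^k$ have independent coordinates with density $(1-|u|)_+$. Let $\rho^h$ be the convolution of $\rho$ with the law of $h\xi$.

**Proposition 6 (Smoothing).** Let $\rho\in\mathcal P(\Omega)$ and $0<h\le k^{-1/2}$. For all $s>0$ and $\mu\in\mathcal P(\Omega)$,
$$\omega_{\rho^h}(s)\le\frac{s^2}{h^2}\,\omega_\rho(h),\qquad
-\frac k2\,\omega_\rho(h)\le F_{\rho^h}(\mu)-F_\rho(\mu)-\frac{kh^2}{12}\le0 .$$

Propositions 4–6 are proved in Appendix A.

### 3.3 Policy-class Complexity

Say that $\Pi$ *$b$-shatters* $x_1,\dots,x_v$ if its restriction to these points contains a product $\mathcal A_1\times\dots\times\mathcal A_v$ of $b$-element sets. The Natarajan dimension $V$ is the largest size of a 2-shattered set. We assume $1\le V<\infty$.

Let $m_\Pi(n)$ be the largest number of labelings that $\Pi$ induces on $n$ points. Haussler and Long (1995) show that
$$m_\Pi(n)\le\sum_{i\le V}\binom ni\binom d2^i\le\Big(\frac{end^2}{2V}\Big)^V\qquad(n\ge V).\tag{2}$$

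## 4 Main Results

**Nuisance estimates.** Both learners take a propensity estimate $\hat f\in[\underline f,1]$ and an outcome model $\hat m$. These are fitted on independent data and treated as fixed. Define
$$w_\pi=\frac{\mathbf 1\{A=\pi(X)\}}{\hat f(A|X)},\qquad
r_f^2=\mathbb E\max_a\Big|\frac{f_0(a|X)}{\hat f(a|X)}-1\Big|^2 .$$
IPW with known propensities is the case $\hat f=f_0$, $\hat m=0$, in which $r_f=0$.

### 4.1 Regret Upper Bound for Univariate Outcomes

Let $m_0(a,x)(t)=\mathbb E[\mathcal Y^{-1}(t)\mid A=a,X=x]$ for $t\in(0,1)$. We take each fitted curve $\hat m(a,x)$ to be nondecreasing, left-continuous and $[-1,1]$-valued. Projecting a fitted curve onto this set does not increase its uniform error (Appendix B, Step III). Put
$$r_m^2=\sup_t\mathbb E\max_a|\hat m(a,X)(t)-m_0(a,X)(t)|^2,$$
$$S_{\pi,t}=\hat m(\pi(X),X)(t)+w_\pi\big(\mathcal Y^{-1}(t)-\hat m(\pi(X),X)(t)\big).$$
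The quantile curve of $\hat\mu(\pi)$ is the $L^2$ projection of $t\mapsto\mathbb P_NS_{\pi,t}$ onto the nondecreasing $[-1,1]$-valued functions. The learner $\hat\pi$ maximizes $U(\hat\mu(\pi))$ over $\Pi$.

**Theorem 7.** Let $k=1$, and let Assumptions 1 and 2 hold with any $p\in[1,\infty]$. With probability at least $1-\delta$,
$$\mathcal R(\hat\pi)\le CL_U(1+r_f)\sqrt{\frac{V\log d+\log(1/\delta)}{\underline fN}}+2L_Ur_fr_m .$$

**Proof sketch.** Monotonicity makes the quantile index cheap to cover, even when the curves jump. The scores have variance of order $1/\underline f$, and their envelope is larger by only $\sqrt d$ in $L^2$. A local maximal inequality charges for this ratio inside a logarithm. The full proof is in Appendix B.

**Interpretation.** The leading term improves on Huang et al. by a factor of order $\sqrt{\log(Nd)/(\underline f\log d)}$, under weaker assumptions. The nuisance errors are averaged over contexts, where their theorem takes a supremum. For $L$-fold cross-fitting, apply the deviation bound in the proof to each fold and average. This gives the same result with $(N/L,\delta/L)$ and the largest foldwise errors.

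### 4.2 Regret Upper Bound for Multivariate Outcomes

Let $\kappa\ge1$ be a known number with $\kappa^{-1}\le f_0/\hat f\le\kappa$. The choice $\kappa=1/\underline f$ is always valid. One may take $\kappa=2$ if $\|\hat f-f_0\|_\infty\le\underline f/2$, and $\kappa=1$ for known propensities.

Fix $h\in(0,k^{-1/2}]$. We smooth only those outcomes that are spread out at scale $h$:
$$I=\mathbf 1\{\omega_{\mathcal Y}(h)\le Bh^{1+\gamma}\},\qquad
\widetilde{\mathcal Y}=\begin{cases}\mathcal Y^h,&I=1,\\ \mathcal Y,&I=0.\end{cases}$$
The outcome model now predicts potentials. Let $\hat m(a,x,\mu)\in\Psi$ estimate $m_0(a,x,\mu)=\mathbb E[\psi_{\mu,\widetilde{\mathcal Y}}\mid A=a,X=x]$, and put
$$r_m^2=\sup_\mu\mathbb E\max_a\operatorname{Lip}\big(\hat m(a,X,\mu)-m_0(a,X,\mu)\big)^2 .$$
We always have $r_m\le6$. If $\hat m$ is obtained by integrating against a fitted conditional law of $\mathcal Y$, then $r_m$ is at most six times the corresponding root-mean-square total variation error.

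**The learner** has three steps.

1. Set aside $n_0=\lfloor\underline fN\rfloor$ observations. Let $\Pi_0\subseteq\Pi$ contain one policy for each labeling that $\Pi$ induces on their contexts. Index the other observations by $t=1,\dots,n$, where $n\ge N/2$.

2. For each $\pi\in\Pi_0$, start from any fixed $\mu_1\in\mathcal P(\Omega)$. Let $w_t$ be the weight $w_\pi$ of observation $t$, and let $\hat m_t=\hat m(\pi(X_t),X_t,\mu_t)$. Iterate
$$\begin{aligned}
g_t&=\hat m_t+w_t\big(\psi_{\mu_t,\widetilde{\mathcal Y}_t}-\hat m_t\big),\\
\ell_t(\mu)&=\langle g_t,\mu-\mu_t\rangle+\kappa^{-1}w_tD_{\widetilde{\mathcal Y}_t}(\mu,\mu_t),\\
\mu_{t+1}&\in\arg\min_{\mu\in\mathcal P(\Omega)}\sum_{s\le t}s\,\ell_s(\mu).
\end{aligned}$$
Let $\hat\mu(\pi)$ be the mixture $\sum_{t\le n}t\mu_t\big/\sum_{t\le n}t$.

3. Return $\hat\pi\in\arg\max_{\pi\in\Pi_0}U(\hat\mu(\pi))$.

**Theorem 8.** Let $k\ge1$, and let Assumptions 1–3 hold with $p<\infty$. Suppose $\underline fN\ge V$, and define
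$$H=\min\Big\{\log|\Pi|,\ V\log\frac{ed^2\underline fN}{V}\Big\},\qquad
\varepsilon=\sqrt{\frac{H+\log(8/\delta)}{\underline fN}} .$$
With probability at least $1-\delta$,
$$\mathcal R(\hat\pi)\le CL_U\Big[\frac{\kappa^{5/2}k^2B}{\beta}\,h^{\gamma-1}\big(h+\varepsilon+r_fr_m\big)\Big]^{1/p}.\tag{3}$$
In particular, if $r_fr_m\le\varepsilon$, the choice $h=\min\{\varepsilon,k^{-1/2}\}$ gives
$$\mathcal R(\hat\pi)\le CL_U\Big(\frac{\kappa^{5/2}k^2B}{\beta}\Big)^{1/p}\Big(\frac{H+\log(8/\delta)}{\underline fN}\Big)^{\gamma/(2p)}.\tag{4}$$

**Proof sketch.** Smoothing makes the objective strongly convex in $\mathcal W_1$, with modulus of order $h^{1-\gamma}$. It moves the barycenter by only $\mathcal O(h^\gamma)$.

The signed DR correction appears only in the linear part of $\ell_t$, so every update is a convex problem. The Bregman term supplies curvature, and the factor $\kappa^{-1}$ keeps its mean below the population Bregman divergence. A martingale argument then controls the iterates without any uniform law of large numbers over $\mathcal P(\Omega)$. The full proof is in Appendix C.

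**Interpretation.** For bounded densities and $\mathcal W_2$-Lipschitz utilities, the regret is $\widetilde{\mathcal O}((V/(\underline fN))^{1/4})$ in every dimension. For $\mathcal W_1$-Lipschitz utilities, the exponent is $1/2$. Known propensities require no outcome model. With estimated propensities, errors $r_f,r_m=\mathcal O(N^{-1/4})$ preserve the rate in $N$, as in the scalar theory.

## 5 Minimax Lower Bound

The next theorem applies to every learner, even one that knows the propensities and the distribution of contexts.

**Theorem 9.** Suppose $\Pi$ $b$-shatters $v$ points, where $b,v\ge2$. Let $0<\underline f\le1/d$, and put
$$\varrho=\min\Big\{1,\frac{v\log b}{\underline fN}\Big\}.$$

**(a)** Let $k=1$ and $U(\mu)=\int y\,d\mu(y)$. For every learner there is a model satisfying Assumption 1, with point-mass outcomes, in which $\mathcal R(\hat\pi)\ge c\sqrt\varrho$ with probability at least $1/6$.

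**(b)** Let $k\ge2$, $1\le p<\infty$, $1\le q\le\infty$, and $\gamma=1-1/q$. There is a utility, depending only on $k$ and $p$, that satisfies Assumption 2 with $L_U=1$ and has the following property. For every learner there is a model satisfying Assumption 1 in which
$$\mathcal R(\hat\pi)\ge\frac{c}{kp}\,\varrho^{\gamma/(2p)}\qquad\text{with probability at least }1/6 .$$
In this model every outcome has a density of $L^q$ norm at most $B_k$, a constant depending only on $k$.

**Proof sketch.** We hide one favorable action in each pair of contexts. The best policy then has a scalar index $\theta=\zeta\asymp\sqrt\varrho$, while any learner has $\theta\le-\zeta$ with constant probability.

For (b), the index controls the frequencies of three outcome distributions. Each places mass $\zeta^\gamma$ on strips of width of order $\zeta$. When $\theta$ passes from $\zeta$ to $-\zeta$, most of this mass moves to different quadrants of the barycenter. The full proof is in Appendix D.

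**Interpretation.** Fix a confidence level, say $\delta=1/10$, and suppose the propensities are known. For $q>1$, Proposition 4 places the instances in (b) within the scope of Theorem 8, with $\beta=1$.

- Taking $b=2$ and $v=V$ shows that the exponents in Theorems 7 and 8 are optimal, for $k=1$ and $k\ge2$ respectively, for every class with $V\ge2$.
- The class of all policies on $V$ contexts has $b=d$ and $\log|\Pi|=V\log d$. For this class, Theorem 7 is tight up to a universal constant. For $k\ge2$, bound (4) is tight up to a constant depending on $k$ and $p$.
- For $q=1$, the minimax regret does not tend to zero. Absolute continuity alone cannot replace Assumption 3.

## 6 Conclusion

The statistical price of distribution-valued outcomes changes between dimensions one and two. On the line, bounded support suffices for regret $\sqrt{V\log d/(\underline fN)}$, and this is optimal in the worst case. In all higher dimensions, the optimal exponent is $(1-1/q)/(2p)$, and a doubly robust learner attains it.

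Some questions remain. For $k\ge2$ and a general policy class, our bounds differ by a factor of order at most $\log^{\gamma/(2p)}(ed^2\underline fN/V)$. The multivariate learner uses $B$ and $\gamma$, and it measures outcome-model error in a strong norm. We also make no claim about its computational efficiency.

## Appendix A. Curvature of the Barycenter Objective

**Proof of Proposition 4.** For $\phi\in\mathcal C$ we have $0\le\partial^2_{j,h}\phi\le2h$. If $g$ is the restriction of $\phi$ to a line parallel to $e_j$, then
$$\int_a^b\partial_h^2g=\int_0^h[g(b+s)-g(b+s-h)]\,ds-\int_0^h[g(a+s)-g(a+s-h)]\,ds\le2h^2 .$$
The unit ball has volume less than 6 in every dimension, so $\int_\Omega\partial^2_{j,h}\phi\,dx\le12h^2$. Hölder's inequality gives
$$\int\partial^2_{j,h}\phi\,d\rho\le\|\rho\|_q(2h)^{1-\gamma}(12h^2)^\gamma\le12\|\rho\|_qh^{1+\gamma}.\qquad\blacksquare$$

**Proof of Proposition 5.** Write $\psi=\psi_{\mu,\rho}$ and $\phi=\phi_\psi$. Choose a 1-Lipschitz $f$ with $\langle f,\nu-\mu\rangle=\mathcal W_1(\mu,\nu)$.

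Let $(x,y)$ follow an optimal coupling of $\rho$ and $\mu$. By complementary slackness, $y$ almost surely attains the maximum defining $\phi(x)$. Therefore
$$R(e)=\phi(x+e)-\phi(x)-e\cdot y$$
is convex and nonnegative. The ball of radius $s$ lies in the convex hull of the points $\pm\sqrt k\,se_j$. Hence
$$\max_{|e|\le s}R(e)\le\sum_j\big[R(\sqrt k\,se_j)+R(-\sqrt k\,se_j)\big]=\sum_j\partial^2_{j,\sqrt ks}\phi(x).$$

For $z\in\Omega$, choose $e$ with $|e|\le s$ and $e\cdot(z-y)=s|z-y|$. Then $sf(z)\le sf(y)+e\cdot(z-y)$, so
$$x\cdot z-|z|^2/2+\psi(z)+sf(z)\le\phi(x+e)-e\cdot y+sf(y).$$
Maximizing over $z$ and integrating gives
$$\int\phi_{\psi+sf}\,d\rho\le\int\phi\,d\rho+s\langle f,\mu\rangle+k\,\omega_\rho(\sqrt k\,s).$$
Using $\psi+sf$ as a competitor in (1), we conclude that
$$F_\rho(\nu)\ge F_\rho(\mu)+\langle\psi+sf,\nu-\mu\rangle-k\,\omega_\rho(\sqrt k\,s).\qquad\blacksquare$$

**Proof of Proposition 6.** If $g$ is continuous on $\mathbb R$ and $G''=g$, then $\mathbb Eg(\cdot+h\xi_1)=h^{-2}\partial_h^2G$. Second differences commute, so
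$$s^{-2}\partial_s^2\,\mathbb Eg(\cdot+h\xi_1)=h^{-2}\partial_h^2\,\mathbb Eg(\cdot+s\xi_1).$$
Apply this identity in coordinate $j$. For $\phi\in\mathcal C$ it yields
$$\int\partial^2_{j,s}\phi\,d\rho^h=\frac{s^2}{h^2}\int\partial^2_{j,h}\bar\phi\,d\rho,\qquad
\bar\phi(x)=\mathbb E\phi\Big(x+s\xi_je_j+h\sum_{i\ne j}\xi_ie_i\Big).$$
Since $\bar\phi\in\mathcal C$, the first claim follows.

Next let $\phi_j(x)=\mathbb E\phi(x+h\sum_{i<j}\xi_ie_i)$, which also lies in $\mathcal C$. By telescoping and symmetry,
$$\mathbb E\phi(x+h\xi)-\phi(x)=\frac12\sum_j\mathbb E\,\partial^2_{j,h|\xi_j|}\phi_j(x).$$
Second differences of a convex function are nonnegative and nondecreasing in the step. Thus
$$0\le\int\phi\,d\rho^h-\int\phi\,d\rho\le\frac k2\,\omega_\rho(h).$$
Also $\int|x|^2/2\,d(\rho^h-\rho)=kh^2/12$, and $\rho^h$ is supported in $2\Omega$. Substituting in (1) proves the second claim. $\blacksquare$

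## Appendix B. Proof of Theorem 7

We use the following combination of Chernozhukov et al. (2014, Corollary 5.1) and Bousquet (2002).

**Lemma 10 (Local maximal inequality).** Let $\mathcal S$ be a pointwise measurable class with bounded envelope $\bar S$, and let $\sup_{S\in\mathcal S}\|S\|_2\le\sigma\le\|\bar S\|_2$. Let $a\ge e$ and $v\ge1$. Suppose that for every finitely supported probability $\mathbb Q$ and every $s\in(0,1]$, the class has an $L^2(\mathbb Q)$ cover of radius $s\|\bar S\|_{L^2(\mathbb Q)}$ and size at most $(a/s)^v$. Put $J=v\log(a\|\bar S\|_2/\sigma)+\log(1/\delta)$. Then, with probability at least $1-\delta$,
$$\sup_{S\in\mathcal S}|(\mathbb P_N-\mathbb P)S|\le C\big(\sigma\sqrt{J/N}+\|\bar S\|_\infty J/N\big).$$

**Step I: Moments.** Set $\sigma=3(1+r_f)/\sqrt{\underline f}$ and $\bar S=3/\hat f(A|X)+\sigma$. For any policy $\pi$, including a constant one,
$$\mathbb Ew_\pi^2=\mathbb E\frac{f_0(\pi(X)|X)}{\hat f(\pi(X)|X)^2}\le\frac{(1+r_f)^2}{\underline f}.$$
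Since $|S_{\pi,t}|\le1+2w_\pi$, the function $\bar S$ is an envelope and $\|S_{\pi,t}\|_2\le\sigma$. Summing the last display over the $d$ constant policies gives $\|\bar S\|_2\le(1+\sqrt d)\sigma$. We also have $\|\bar S\|_\infty\le2\sigma/\sqrt{\underline f}$.

**Step II: Covering.** We first bound packings of $\Pi$ by the extraction argument of Dudley (1978). Let $\eta\le1$, and suppose $e^{zV}$ policies pairwise disagree with probability greater than $\eta$ under some distribution.

If $z\ge1$, a union bound shows that some $\lceil2zV/\eta\rceil\le3zV/\eta$ points separate all of them. By (2),
$$z\le\log\frac{3ed^2}{2\eta}+\log z\le\log\frac{5d^2}{\eta}+\frac z2 .$$
Whether or not $z\ge1$, the packing therefore has at most $(5d^2/\eta)^{2V}$ elements. A maximal packing is an $\eta$-cover.

Now let $T_t=\mathcal Y^{-1}(t)+\sum_a\hat m(a,X)(t)$. Every summand is nondecreasing in $t$. On the event $\{\pi(X)=\pi'(X)\}$ we thus have $|S_{\pi,t}-S_{\pi',t'}|\le\bar S|T_t-T_{t'}|$. Let $\mathbb Q'$ be the probability proportional to $\bar S^2\mathbb Q$. Since $T_t-T_{t'}$ has constant sign,
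$$\frac{\mathbb Q(S_{\pi,t}-S_{\pi',t'})^2}{\mathbb Q\bar S^2}\le4\,\mathbb Q'\{\pi(X)\ne\pi'(X)\}+2\,|\mathbb Q'T_t-\mathbb Q'T_{t'}| .$$
Cover the policies at radius $s^2/8$. Cover the values $\mathbb Q'T_t\in[-d-1,d+1]$ at radius $s^2/4$. The product is a cover of the scores as in Lemma 10, of size at most
$$\Big(\frac{40d^2}{s^2}\Big)^{2V}\Big(\frac{8(d+1)}{s^2}+1\Big)\le\Big(\frac{7d}s\Big)^{4V+2}.$$

**Step III: Regret.** Let $\varepsilon_1^2=(V\log d+\log(1/\delta))/(\underline fN)$. The regret is at most $2L_U$, so we may assume $\varepsilon_1\le1$. Lemma 10 gives, with probability at least $1-\delta$,
$$\sup_{\pi,t}|(\mathbb P_N-\mathbb P)S_{\pi,t}|\le C(1+r_f)\varepsilon_1 .$$
By Assumption 1, with all functions evaluated at the action $\pi(X)$,
$$\mathbb PS_{\pi,t}-Q_\pi(t)=\mathbb E\big[(f_0/\hat f-1)(m_0-\hat m)(t)\big].$$
This is at most $r_fr_m$ in absolute value. Every raw curve is therefore within $E=C(1+r_f)\varepsilon_1+r_fr_m$ of $Q_\pi$, uniformly in $t$.

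Projection preserves this bound. Indeed, clip the projected curve to $[Q_\pi-E,Q_\pi+E]$. The result is still nondecreasing and $[-1,1]$-valued, and it is pointwise no farther from the raw curve. By uniqueness of the projection, the clipping changes nothing almost everywhere.

Thus $\mathcal W_p(\hat\mu(\pi),\mu(\pi))\le E$ for all $\pi$ and $p$. The definition of $\hat\pi$ gives $\mathcal R(\hat\pi)\le2L_UE$. $\blacksquare$

## Appendix C. Proof of Theorem 8

Call a functional $F$ *$\lambda$-convex* if, for all $\mu,\nu$ and $s\in[0,1]$,
$$F((1-s)\mu+s\nu)\le(1-s)F(\mu)+sF(\nu)-\tfrac\lambda2s(1-s)\mathcal W_1^2(\mu,\nu).$$
These moduli add under sums and average under expectations. If $\mu$ minimizes $F$, letting $s\downarrow0$ gives
$$F(\nu)-F(\mu)\ge\tfrac\lambda2\mathcal W_1^2(\mu,\nu).\tag{5}$$
Throughout this appendix, set
$$\lambda=\frac{h^{1-\gamma}}{2k^2B}\le1,\qquad\alpha=\frac{\beta\lambda}{\kappa^2},\qquad r=r_fr_m,\qquad u=H+\log(8/\delta)\ge2 .$$
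If $\varepsilon\ge1/3$, then (3) follows from $\mathcal R\le2L_U$. We therefore assume $\varepsilon<1/3$, which implies $\underline fn\ge3u$.

**Step I: The smoothed population problem.** Suppose $I=1$. Proposition 6 gives $\omega_{\widetilde{\mathcal Y}}(s)\le Bh^{\gamma-1}s^2$. Optimizing over $s$ in Proposition 5 then gives
$$D_{\widetilde{\mathcal Y}}(\nu,\mu)\ge\tfrac{\lambda I}2\,\mathcal W_1^2(\mu,\nu).\tag{6}$$
This also holds when $I=0$.

The mixture $(1-s)\mu+s\nu$ lies at distance $s\mathcal W_1(\mu,\nu)$ from $\mu$ and $(1-s)\mathcal W_1(\mu,\nu)$ from $\nu$. Applying (6) twice with this mixture as base point shows that $F_{\widetilde{\mathcal Y}}$ is $\lambda I$-convex. By Assumption 3, $\widetilde F_\pi=\mathbb EF_{\widetilde{\mathcal Y}[\pi(X)]}$ is therefore $\beta\lambda$-convex. Let $\tilde\mu_\pi$ be its minimizer.

By Proposition 6, the difference between $\widetilde F_\pi$ and the original objective has oscillation at most $kBh^{1+\gamma}/2=h^2/(4k\lambda)$. Hence (5) gives, for any original barycenter,
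$$\mathcal W_1(\mu(\pi),\tilde\mu_\pi)\le\frac h{\beta\lambda}.\tag{7}$$
The right side is $\mathcal O(h^\gamma)$, so letting $h\downarrow0$ also proves that the barycenter is unique.

For two policies, $\widetilde F_\pi-\widetilde F_{\pi'}$ is $6\mathbb P\{\pi(X)\ne\pi'(X)\}$-Lipschitz in $\mathcal W_1$. Adding their two inequalities (5) yields
$$\mathcal W_1(\tilde\mu_\pi,\tilde\mu_{\pi'})\le\frac{6\,\mathbb P\{\pi(X)\ne\pi'(X)\}}{\beta\lambda}.\tag{8}$$

**Step II: Accumulated curvature.** Condition on the pilot sample and fix $\pi\in\Pi_0$. The independent pairs $(w_t,I_t)$ satisfy
$$0\le w_t\le1/\underline f,\qquad\mathbb Ew_t\le\kappa,\qquad\mathbb Ew_t^2\le\kappa/\underline f,\qquad\mathbb Ew_tI_t\ge\beta/\kappa .$$
The multiplicative Chernoff bound gives $\sum_{t\le n}w_t\le2\kappa n$, except with probability $e^{-\kappa\underline fn/3}\le e^{-u}$.

Let $t_1=\lceil8\kappa u/(\beta\underline f)\rceil$. For $j\ge0$, consider the block $(2^jt_1,2^{j+1}t_1]$ whenever it lies in $[1,n]$. By the lower Chernoff bound, the sum of $w_tI_t$ over this block is at least $2^jt_1\beta/(2\kappa)$, except with probability $e^{-2^ju}$. These probabilities sum to at most $2e^{-u}$.

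The functional $\Phi_t=\sum_{s\le t}s\ell_s$ is $\Lambda_t$-convex, where $\Lambda_t=(\lambda/\kappa)\sum_{s\le t}sw_sI_s$. For $t\ge2t_1$, the interval $[1,t]$ contains a block with $2^jt_1\ge t/4$. So, with probability at least $1-3e^{-u}$,
$$\sum_{t\le n}w_t\le2\kappa n,\qquad\Lambda_t\ge\frac{\alpha t^2}{32}\quad(2t_1\le t\le n).\tag{9}$$

**Step III: A pathwise bound.** The function $g_t$ is $G_t$-Lipschitz with $G_t=3+6w_t$. Write $W=\mathcal W_1(\mu,\mu_t)\le2$ and $\Phi_0=0$. Since $\mu_t$ minimizes $\Phi_{t-1}$, inequalities (5) and (6) give
$$\Phi_t(\mu)-\min\Phi_{t-1}\ge\frac{\Lambda_t}2W^2-tG_tW\ge-\min\Big\{2tG_t,\frac{t^2G_t^2}{2\Lambda_t}\Big\}.$$
On the event (9), we have $\sum_tG_t\le15\kappa n$ and $G_t\le9/\underline f$. Define $Z_t=-t\ell_t(\tilde\mu_\pi)$. Use the first term of the minimum for $t<2t_1$ and the second afterwards. This gives
$$\sum_tZ_t\le-\min\Phi_n\le4t_1\sum_tG_t+\frac{16}\alpha\sum_tG_t^2\le\frac{2700\,\kappa nu}{\alpha\underline f}.\tag{10}$$
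The last step uses $t_1\le9\kappa u/(\beta\underline f)$ and $\kappa^2/\beta\le1/\alpha$.

**Step IV: Double robustness.** Let $\mathbb E_{t-1}$ denote expectation given the past, and put $\Delta_t=\mathcal W_1(\mu_t,\tilde\mu_\pi)$. Let $\bar\psi_t$ be the mean of $\psi_{\mu_t,\widetilde{\mathcal Y}[\pi(X)]}$ with $\mu_t$ held fixed. Assumption 1 gives
$$\mathbb E_{t-1}g_t=\bar\psi_t+\mathbb E_{t-1}\big[(f_0/\hat f-1)(m_0-\hat m)\big].$$
By Cauchy–Schwarz, the last term has Lipschitz constant at most $r$. Because $D\ge0$ and $f_0/\hat f\le\kappa$,
$$\mathbb E_{t-1}\big[\kappa^{-1}w_tD_{\widetilde{\mathcal Y}_t}(\tilde\mu_\pi,\mu_t)\big]\le\widetilde F_\pi(\tilde\mu_\pi)-\widetilde F_\pi(\mu_t)-\langle\bar\psi_t,\tilde\mu_\pi-\mu_t\rangle .$$
When these are combined, the terms containing $\bar\psi_t$ cancel. Using (5) and $\beta\lambda\ge\alpha$, we obtain
$$\mathbb E_{t-1}Z_t\ge t\big(\widetilde F_\pi(\mu_t)-\widetilde F_\pi(\tilde\mu_\pi)-r\Delta_t\big)\ge t\Big(\frac{3\alpha}8\Delta_t^2-\frac{2r^2}\alpha\Big).\tag{11}$$

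**Step V: Concentration.** We have $|Z_t|\le t(3+12w_t)\Delta_t$. Therefore
$$|Z_t|\le\frac{30n}{\underline f},\qquad\mathbb E_{t-1}Z_t^2\le\frac{225\kappa n}{\underline f}\,t\Delta_t^2 .$$
Take $\eta=\alpha\underline f/(900\kappa n)$, so that $\eta|Z_t|\le1$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the process
$$\exp\sum_{s\le t}\big(\eta\,\mathbb E_{s-1}Z_s-\eta Z_s-\eta^2\mathbb E_{s-1}Z_s^2\big)$$
is a supermartingale. By Markov's inequality, with probability at least $1-e^{-u}$,
$$\sum_t\mathbb E_{t-1}Z_t\le\sum_tZ_t+\frac\alpha4\sum_tt\Delta_t^2+\frac{900\kappa nu}{\alpha\underline f}.$$
Together with (10) and (11), this gives
$$\frac\alpha8\sum_tt\Delta_t^2\le\frac{3600\kappa nu}{\alpha\underline f}+\frac{2r^2}\alpha\sum_tt .$$
Now use the convexity of $\mathcal W_1$ under mixtures and $\sum_tt\ge n^2/2$. With probability at least $1-4e^{-u}$,
$$\mathcal W_1(\hat\mu(\pi),\tilde\mu_\pi)\le\frac1\alpha\Big(240\sqrt{\frac{\kappa u}{\underline fn}}+4r\Big).\tag{12}$$

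**Step VI: The policy class.** By (2), $|\Pi_0|\le m_\Pi(2n_0)\le e^H$. Hence (12) holds for all $\pi\in\Pi_0$ with probability at least $1-\delta/2$.

We next use the double-sampling bound of Blumer et al. (1989). For a class of sets with growth function $m$, and for $sn_0\ge8$, the probability that $n_0$ independent points miss some set of mass greater than $s$ is at most $2m(2n_0)2^{-sn_0/2}$.

Apply this to the sets $\{x:\pi(x)\ne\pi^\star(x)\}$ with $s=4u/n_0\le8\varepsilon^2$. With probability at least $1-\delta/4$, the representative $\pi_0\in\Pi_0$ of $\pi^\star$ satisfies $\mathbb P\{\pi_0(X)\ne\pi^\star(X)\}\le8\varepsilon^2$.

**Final combination.** Put $E=C\sqrt\kappa\,(h+\varepsilon+r)/\alpha$. On the two events of Step VI, inequalities (7), (8) and (12) give
$$\mathcal W_1(\mu(\pi_0),\mu(\pi^\star))\le E,\qquad\max_{\pi\in\Pi_0}\mathcal W_1(\hat\mu(\pi),\mu(\pi))\le E .$$
On $\mathcal P(\Omega)$ we have $\mathcal W_p\le2\mathcal W_1^{1/p}$. Since $U(\hat\mu(\hat\pi))\ge U(\hat\mu(\pi_0))$, it follows that $\mathcal R(\hat\pi)\le6L_UE^{1/p}$. This is (3).

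If $\varepsilon\le k^{-1/2}$, setting $h=\varepsilon$ gives (4). Otherwise $k^2\varepsilon^\gamma\ge1$, and (4) follows from $\mathcal R\le2L_U$. $\blacksquare$

## Appendix D. Proof of Theorem 9

Let $J=\lfloor v/2\rfloor$, and set
$$\zeta=\frac1{200}\min\Big\{1,\sqrt{\frac{J\log b}{\underline fN}}\Big\}\ge c\sqrt\varrho .$$

**Lemma 11 (Hidden actions).** There is a finite family of models with outcomes $Z[a]\in\{-1,1\}$ that satisfy Assumption 1, share the law of $(X,A)$, and have the following properties. Write $\theta(\pi)=\mathbb EZ[\pi(X)]$.

1. In each model, $|\theta(\pi)|\le1/4$ for every policy, and some $\pi\in\Pi$ has $\theta(\pi)=\zeta$.
2. For every learner, some model has $\mathbb P\{\theta(\hat\pi)\le-\zeta\}\ge1/6$.

*Proof.* Let $X$ be uniform on $2J$ of the shattered points, grouped into $J$ pairs. At each point $x_i$, fix a default action $a_i\in\mathcal A_i$. Every other action has propensity $\underline f$, and $a_i$ receives the remaining probability, which is at least $\underline f$.

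A *cell* is a pair $(x_i,a)$ with $a\in\mathcal A_i\setminus\{a_i\}$. Each pair of contexts has $K=2(b-1)\ge b$ cells. A model selects one cell from each pair of contexts. Given $X$, the potential outcomes are independent of $A$, with means
$$\mathbb E[Z[a]\mid X=x_i]=\begin{cases}9\zeta,&(x_i,a)\text{ is selected},\\-7\zeta,&a=a_i,\\-23\zeta,&\text{otherwise}.\end{cases}$$
The policy that plays the selected cells, and the defaults elsewhere, is realized in $\Pi$ and has $\theta=\zeta$. This proves the first claim. A policy that differs from it on a fraction $\varphi$ of the pairs has $\theta\le\zeta(1-8\varphi)$.

Select the cells uniformly and independently. Fix one pair, and condition on the selections in all other pairs. Let $P_1,\dots,P_K$ be the resulting laws of the data. Let $P_0$ be the law in which no cell of this pair is selected.

For one observation, the chi-square divergence from this reference model is
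$$\frac{\underline f}{2J}\cdot\frac{(32\zeta)^2}{1-(23\zeta)^2}\le\frac{550\underline f\zeta^2}J\le\frac{\log K}{64N}.$$
Consequently $\chi^2(P_j\|P_0)\le K^{1/64}-1\le K/64$.

Let $E_j$ be the event that $\hat\pi$ plays correctly on this pair for selection $j$. These events are disjoint. By Cauchy–Schwarz,
$$\frac1K\sum_jP_j(E_j)\le\frac1K\sum_j\Big(P_0(E_j)+\sqrt{KP_0(E_j)/64}\Big)\le\frac1K+\frac18\le\frac58 .$$
Thus $\mathbb E\varphi\ge3/8$ under the prior, which implies $\mathbb P\{\varphi\ge1/4\}\ge1/6$. Some model in the family satisfies the same inequality, and $\varphi\ge1/4$ forces $\theta(\hat\pi)\le-\zeta$. $\blacksquare$

**Proof of part (a).** Let $\mathcal Y[a]$ be the point mass at $Z[a]$. Then $U(\mu(\pi))=\theta(\pi)$, so Lemma 11 gives regret at least $2\zeta$ with probability at least $1/6$. $\blacksquare$

**Proof of part (b).** We first work in $\mathbb R^2$ without the unit-ball constraint.

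**Step I: Three outcome distributions.** Set $\eta=\zeta/32$ and $\tau=\zeta^\gamma$. Let $\sigma$ be a uniform sign, let $T$ and $R$ be uniform on $[-1,1]$, and let $S$ be uniform on $[-2,-1]\cup[1,2]$, all independent. Define
$$\nu_0=\operatorname{Law}(\eta R,\ S),\qquad\nu_\pm=\operatorname{Law}(4\sigma+T,\ \pm\sigma+\eta R).$$
These measures are supported in $G=[-5,5]\times[-2,2]$ and have densities at most $8/\zeta$. Let $\nu_*$ be uniform on $G_*=[-41,-40]\times[0,1]$, and put
$$\rho_i=(1-\tau)\nu_*+\tau\nu_i,\qquad i\in\{0,+,-\}.$$
Then $\|\rho_i\|_q\le1+\tau(8/\zeta)^\gamma\le9$.

In the models of Lemma 11, let an independent fair coin decide whether $\mathcal Y[a]$ equals $\rho_0$ or $\rho_{Z[a]}$. The new data can be simulated from the old, so the lemma still applies. Under a policy with index $\theta$, the three outcomes have probabilities
$$w_0=\tfrac12,\qquad w_\pm=\tfrac{1\pm\theta}4\ge\tfrac3{16}.$$

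We use the multi-marginal description of barycenters (Agueh and Carlier, 2011). Every barycenter is the law of $\bar z=\sum_iw_iz_i$ under a coupling of the $\rho_i$ that minimizes the mean of
$$\Gamma(z)=\sum_{i<j}w_iw_j|z_i-z_j|^2 .$$
This follows by gluing optimal couplings and using the identity $\sum_iw_i|y-z_i|^2=|y-\bar z|^2+\Gamma(z)$.

**Step II: An optimal coupling does not mix $G$ and $G_*$.** A triple contained in one rectangle has $\Gamma\le\operatorname{diam}(G)^2=116$. A mixed triple has $\Gamma\ge\frac3{16}\cdot\frac{13}{16}\cdot35^2>116$.

All three marginals give $G$ the same mass. They therefore also give it the same conditional mass on the event that the triple is mixed. If this event had positive probability, we could recouple its marginals, using a common coin to choose the rectangle, and strictly lower the cost.

Thus all three points lie in $G$ with probability $\tau$, and all lie in $G_*$ otherwise. Conditionally on the first event, they form an optimal coupling of $\nu_0,\nu_+,\nu_-$.

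**Step III: The sign of $\theta$ determines the coupling.** Suppose $\zeta\le|\theta|\le1/4$. For any coupling of the $\nu_i$, write
$$z_0=(\eta R_0,S),\qquad z_\pm=(4\sigma_\pm+T_\pm,\ \pm\sigma_\pm+\eta R_\pm).$$
Expand $\mathbb E\Gamma$. Up to a constant determined by the marginals, and an error of at most $(\frac38+\frac52+1)\eta\le4\eta$, it equals
$$\mathbb E\Big[w_+w_-\big(4\sigma_+-4\sigma_-+T_+-T_-\big)^2+2w_+w_-\sigma_+\sigma_--w_-S(\sigma_+-\sigma_-)-\tfrac\theta2S\sigma_+\Big].$$
Let $E_1=\{\sigma_+\ne\sigma_-\}$ and $E_2=\{\sigma_+\ne\operatorname{sgn}(\theta S)\}$. The first three terms sum to at least
$$2w_+w_-+(32w_+w_--4w_-)\mathbf 1_{E_1}\ge2w_+w_-+\tfrac38\mathbf 1_{E_1}.$$
The last term is at least $-|\theta S|/2+|\theta|\mathbf 1_{E_2}$. Hence, for a constant $\Gamma_*$ that does not depend on the coupling,
$$\mathbb E\Gamma\ge\Gamma_*+|\theta|\,\mathbb P(E_1\cup E_2)-4\eta .$$
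The coupling with $\sigma_+=\sigma_-=\operatorname{sgn}(\theta S)$ and $T_+=T_-$ has cost at most $\Gamma_*+4\eta$. Every optimal coupling therefore satisfies
$$\mathbb P(E_1\cup E_2)\le8\eta/|\theta|\le1/4 .$$

Outside $E_1\cup E_2$, the two coordinates of $\bar z$ obey
$$\operatorname{sgn}(\theta S)\,\bar z_1\ge2-\tfrac12-\tfrac\eta2\ge1,\qquad
\operatorname{sgn}(S)\,\bar z_2\ge\tfrac12-\tfrac18-\tfrac\eta2\ge\tfrac14 .$$
So $\bar z_1\bar z_2$ has the sign of $\theta$, and $\bar z$ is at distance at least $1/4$ from both axes.

**Step IV: The utility.** Define
$$g(y)=\min\big\{\tfrac14,\ \operatorname{dist}(y,\{y_1y_2\le0\})\big\},\qquad U(\mu)=\Big(\int g^p\,d\mu\Big)^{1/p}.$$
The function $g$ is 1-Lipschitz, so $U$ is 1-Lipschitz in $\mathcal W_p$ by Minkowski's inequality. Also, $g$ vanishes on the convex set $G_*$. Steps II and III give
$$U(\mu(\pi))\ge\tfrac14\big(\tfrac{3\tau}4\big)^{1/p}\ \text{ if }\theta(\pi)\ge\zeta,\qquad
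U(\mu(\pi))\le\tfrac14\big(\tfrac\tau4\big)^{1/p}\ \text{ if }\theta(\pi)\le-\zeta .$$
Since $3^{1/p}-1\ge1/p$, these two values differ by at least $\tau^{1/p}/(16p)$.

**Step V: Dimension and scale.** For $k>2$, take the product of each $\rho_i$ with the uniform law on $[0,1]^{k-2}$. Every planar coupling extends at no extra cost, so an optimal coupling projects to an optimal planar one. The bounds of Step IV are unchanged.

Finally, shrink space, and the values of $g$, by the factor $42+k$. All outcomes now lie in $\mathcal P(\Omega)$ and have $L^q$ norm at most $B_k=9(42+k)^k$. The utility remains 1-Lipschitz. By Lemma 11, for every learner there is a model in which, with probability at least $1/6$,
$$\mathcal R(\hat\pi)\ge\frac{\zeta^{\gamma/p}}{16p(42+k)}\ge\frac c{kp}\,\varrho^{\gamma/(2p)}.\qquad\blacksquare$$
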